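## CURVE SELECTION AND MANIFOLD STRUCTURE FOR TANGENTIALLY REGULAR COMPACTLY EPI-LIPSCHITZIAN SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a closed subset of a Banach space which is tangentially (Clarke) regular and compactly epi-Lipschitzian at each of its points; the second condition is automatic in finite dimensions. We prove that every convergent sequence in $S$ has a subsequence lying on a $C^1$ path in $S$, whose derivative may vanish. In particular, $S$ is locally connected. We also prove that a dense open subset of $S$ is locally a strictly Hadamard differentiable manifold of finite codimension, and we obtain a corresponding result for functions. In Euclidean spaces the first property has an exact converse: a compact set is a linear image of a compact tangentially regular set if and only if each of its sequences has a subsequence lying on a $C^1$ path in the set.

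**Key words.** tangent cone, Clarke regularity, compactly epi-Lipschitzian set, $K$ directionally Lipschitzian set, curve selection, relative interior, optimal value function

**AMS subject classifications.** Primary, 49J52; Secondary, 49J53, 54F15

**1. Introduction.** Two classical results turn a Lipschitz-like property of a set into a description of its shape. Rockafellar [15] proved that a closed subset of $\mathbb{R}^d$ whose Clarke tangent cone at a boundary point has nonempty interior is, near that point, the epigraph of a Lipschitzian function. Borwein, Lucet, and Mordukhovich [4] proved that a closed convex set is compactly epi-Lipschitzian, in the sense of Borwein and Strójwas [5], exactly when it has nonempty interior in a closed affine subspace of finite codimension.

Correa, Gajardo, and Thibault [7] placed the epi-Lipschitzian and compactly epi-Lipschitzian properties in a single family, the $K$ directionally Lipschitzian properties, and characterized them through Bouligand tangent cones. It is natural to ask what these properties say about the shape of a set which is neither convex nor epi-Lipschitzian. Some further hypothesis is needed, since every closed subset of $\mathbb{R}^d$ is compactly epi-Lipschitzian. The standard substitute for convexity in variational analysis is *tangential regularity*, the equality of the Clarke and Bouligand cones (see [16]).

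Structure theorems are known under stronger hypotheses. For sets of positive reach we refer to Federer [8] and to Rataj and Zajíček [14], and for hypersurfaces with flat tangent cones to Ghomi and Howard [9]. Lewis, Nicolae, and Tian [12] showed, in Euclidean spaces, that nearby points of a prox-regular set, or of a qualified $C^1$ preimage of a convex set, can be joined by almost straight smooth paths. Tangential regularity carries no such uniformity. Two tangent circles already form a regular set whose nearby points cannot always be joined by almost straight paths. Regularity allows one to leave a point along any tangent direction, but it gives no evident way to arrive at a prescribed point.

This work establishes three groups of results. In the first two, $S$ is a closed subset of an arbitrary Banach space, tangentially regular and compactly epi-Lipschitzian at each of its points.

First, $S$ has a *curve selection property*: every convergent sequence in $S$ has a subsequence lying on a $C^1$ path in $S$, whose derivative is allowed to vanish. Consequently $S$ is locally connected, and its length metric induces the norm topology. As far as we know, even the local connectedness is new for Clarke regular subsets of $\mathbb{R}^d$.

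Second, near each point of a dense open subset, $S$ is a strictly Hadamard differentiable manifold of finite codimension. This is a nonconvex counterpart of the theorem of [4]. Likewise, a lower semicontinuous (lsc) function having both properties on its domain is, near each point of a dense open subset of its graph, a Lipschitzian function on such a manifold. In finite dimensions the statement for sets is close to what follows from Choquet's theorem on contingent and paratingent cones [6] and the tangential characterizations of manifolds in [3]. Our category argument for it belongs to that tradition.

Third, curve selection is all that remains of regularity after a projection. A compact subset of $\mathbb{R}^d$ is a linear image of a compact tangentially regular subset of some Euclidean space *if and only if* it has the curve selection property. This is an analogue of the Hahn–Mazurkiewicz theorem. It determines which compact feasible sets can be given a compact regular formulation by adding variables.

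Our tool is the freedom, introduced in [7], to choose the set $K$. We select it so that $K-K$ contains no nonzero Bouligand tangent vector. The $K$ directionally Lipschitzian property then produces paths in $S$, and the condition on $K-K$ forces paths issuing from different points to meet. In separable spaces, the existence of such a set $K$ at every point yields Lipschitzian versions of our structure theorems for sets, with no regularity assumption.

Section 2 collects definitions and two lemmas. Section 3 studies the sets $K$ just described. Sections 4 and 5 treat regular sets and regular functions. Section 6 characterizes the images of regular sets and the associated optimal value functions.

**2. Preliminaries.** In what follows, $X$ is a real Banach space, $B_X$ is its open unit ball, and $B(x,r):=x+rB_X$. The letter $S$ denotes a nonempty closed subset of $X$, and $d_S$ its distance function. A *polytope* is the convex hull of a nonempty finite set.

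For $x\in S$, the Bouligand and Clarke tangent cones are

$$T_B(S;x):=\Big\{v:\liminf_{t\to0^+}t^{-1}d_S(x+tv)=0\Big\},\qquad T_C(S;x):=\Big\{v:\lim_{\substack{S\ni x'\to x\\ t\to0^+}}t^{-1}d_S(x'+tv)=0\Big\}.$$

Both are closed, and $T_C(S;x)$ is a convex subcone of $T_B(S;x)$. The limit defining $T_C(S;x)$ is uniform on compact subsets of that cone, since the quotient is $1$-Lipschitzian in $v$. The set $S$ is *tangentially regular at $x$* if the two cones coincide, and *tangentially regular* if they coincide at every point of $S$.

Let $K\subset X$ be compact. Following [7, Definition 4.1], $S$ is *$K$ directionally Lipschitzian* at $\bar x\in S$ if there exists $r>0$ such that

$$(2.1)\qquad \big(x+t(b+K)\big)\cap S\neq\emptyset\quad\text{for all }x\in S\cap B(\bar x,r),\ b\in rB_X,\ t\in\,]0,r[.$$

It is *compactly epi-Lipschitzian* at $\bar x$ if this holds for some compact $K$. The property persists, with the same $K$, at the points of $S$ near $\bar x$. Letting $t\to0^+$ in (2.1) gives

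$$(2.2)\qquad rB_X\subset T_B(S;x)-K\quad\text{for all }x\in S\cap B(\bar x,r).$$

For convex compact $K$, this inclusion characterizes the property [7, Theorem 4.5].

We say that $S$ is a *Lipschitzian manifold of finite codimension near $x$* if there are a decomposition $X=Y\oplus F$, with $Y$ closed and $\dim F<\infty$, an open set $\Omega\subset Y$, and a Lipschitzian mapping $g:\Omega\to F$ whose graph $\{y+g(y):y\in\Omega\}$ contains $x$ and is relatively open in $S$. The manifold is *smooth* if

$$(2.3)\qquad \lim_{y'\to y,\ t\to0^+}t^{-1}[g(y'+th)-g(y')]\quad\text{exists for all }y\in\Omega,\ h\in Y.$$

The limit is then linear and continuous in $h$, so (2.3) is strict Hadamard differentiability. In finite dimensions it means that $g$ is of class $C^1$.

The first lemma is an iteration of Lyusternik–Graves type.

LEMMA 2.1. *Let $K$ be convex and compact, $\bar x\in S$, and $r,\delta>0$. Assume that for all $x\in S\cap B(\bar x,\delta)$, $b\in rB_X$, and $t\in\,]0,\delta[$ there exists $k\in K$ with $d_S(x+t(b+k))<rt/2$. Then $S$ is $K$ directionally Lipschitzian at $\bar x$.*

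*Proof.* Put $\mu:=r+\max_{k\in K}\|k\|$. Take $x_0\in S\cap B(\bar x,\delta/2)$, $b_0\in rB_X$, and $0<t_0<\min\{\delta,\delta/(8\mu)\}$, and let $t_j:=2^{-j}t_0$. The assumption gives inductively $k_j\in K$, $x_{j+1}\in S$, and $b_{j+1}\in rB_X$ such that

$$x_j+t_j(b_j+k_j)=x_{j+1}+t_{j+1}b_{j+1}.$$

Indeed, $\|x_{j+1}-x_j\|\le2\mu t_j$, so all the points $x_j$ stay in $B(\bar x,\delta)$. Their limit belongs to $S$ and equals $x_0+2t_0(b_0/2+k)$, where $k:=\sum_j2^{-j-1}k_j\in K$. Hence (2.1) holds with a smaller constant. $\square$

In particular, if (2.1) holds for a compact set $K$, then $S$ is $K'$ directionally Lipschitzian at $\bar x$ for every convex compact set $K'$ satisfying

$$(2.4)\qquad K\subset K'+(r/2)B_X.$$

Thus $K$ can always be replaced by the convex hull of finitely many of its points. Finite dimensional reductions of this kind are known; see [11] and, for convex sets, [4, 7].

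A *path* in $S$ is a Lipschitzian mapping from a compact interval into $S$. A *$C^1$ path* is a continuously differentiable one, and its derivative may vanish. We will use the following observation.

(R) A path of length less than $\ell$ can be reparametrized on any interval of length $\tau$ with Lipschitz constant at most $2\ell/\tau$. For a $C^1$ path, the new path can be taken of class $C^1$ with zero derivative at both ends.

For a $C^1$ path $\gamma$, first use the parameter $\int(\|\gamma'\|+\varepsilon)$ with $\varepsilon$ small, and then compose with a rescaled copy of $\chi(s):=3s^2-2s^3$. In the Lipschitzian case, use arc length. By (R), the infimum of the lengths of the paths joining two points is a metric with values in $[0,+\infty]$, whether one admits all paths or only $C^1$ paths.

For the next lemma we recall two classical theorems. By Michael's theorem [13], a lsc set-valued mapping from a metric space into a Banach space, with nonempty closed convex values, has a continuous selection. By Nagumo's theorem (see [2, Chapter 4]), if $\Sigma$ is a locally compact subset of a finite dimensional space and $w$ is continuous on $\Sigma$ with $w(u)\in T_B(\Sigma;u)$ for all $u\in\Sigma$, then $\gamma'=w(\gamma)$ has a local forward solution in $\Sigma$ from every point of $\Sigma$.

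LEMMA 2.2. *Assume that (2.1) holds for a polytope $K$, and put $\mu:=r+\max_{k\in K}\|k\|$. Let $x\in S\cap B(\bar x,r/2)$, $\|b\|<r/2$, and $0<\tau<\min\{r,r/(2\mu)\}$. Then some path in $S$ of length at most $\mu\tau$ joins $x$ to a point of $x+\tau(b+K)$. If $S$ is tangentially regular, the path can be taken of class $C^1$.*

*Proof.* Applying (2.1) $N$ times with step $\tau/N$ gives a polygonal arc starting at $x$, with vertices in $S\cap B(\bar x,r)$ and velocities in $b+K$. These arcs are $\mu$-Lipschitzian and take their values in a fixed compact set. A uniform limit of a subsequence is the required path.

Now let $S$ be tangentially regular. The set

$$\Sigma:=S\cap B(\bar x,r)\cap\big(x+\operatorname{span}(b+K)\big)$$

is locally compact. For $u\in\Sigma$ put $\Gamma(u):=T_B(S;u)\cap(b+K)$. This set is compact, nonempty by (2.2), and convex by regularity.

Fix $u\in\Sigma$, $w\in\Gamma(u)$, and $\lambda\in\,]0,1[$. Since $w\in T_C(S;u)$, for every $u'\in\Sigma$ near $u$ and every small $t>0$ there exists $e$ with $\|e\|<\lambda r/2$ and

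$$u'+t\big((1-\lambda)w+e\big)\in S\cap B(\bar x,r).$$

Apply (2.1) at this point, with step $\lambda t$ and vector $b-e/\lambda$. We obtain $k\in K$ such that $u'+tw'\in S$, where

$$w':=(1-\lambda)w+\lambda(b+k)\in b+K.$$

For small $t$ this point belongs to $\Sigma$. Letting $t\to0^+$, we find an element of $\Gamma(u')\cap T_B(\Sigma;u')$ within distance $\lambda\operatorname{diam}K$ of $w$. Therefore $\Gamma$ is lsc. Taking $u'=u$ and $\lambda\to0^+$ also gives $\Gamma(u)\subset T_B(\Sigma;u)$.

The theorems of Michael and Nagumo provide a $C^1$ solution $\gamma$ in $\Sigma$ with $\gamma(0)=x$ and $\gamma'\in b+K$. It can be continued to $[0,\tau]$, because it stays in the compact set $\{u\in\Sigma:\|u-x\|\le\mu\tau\}$. By convexity, $\gamma(\tau)\in x+\tau(b+K)$. $\square$

**3. Transversal sets of directions.** We single out the sets $K$ for which (2.1) carries geometric information.

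DEFINITION 3.1. *A convex compact set $K$ is transversal for $S$ at $x\in S$ if $S$ is $K$ directionally Lipschitzian at $x$ and*

$$T_B(S;x)\cap(K-K)=\{0\}.$$

REMARK 3.2. *If $S$ is epi-Lipschitzian at $x$, that is, if (2.1) holds there for a singleton, then this singleton is transversal. If $S$ is near $x$ the graph of a Lipschitzian mapping into a finite dimensional subspace $F$, then a large closed ball of $F$ is transversal. In particular, such a set is compactly epi-Lipschitzian at $x$.*

For a polytope $K$ write $F_K:=\operatorname{span}(K-K)$. For an integer $m\ge1$, let $A(K,m)$ be the set of all $\bar x\in S$ for which (2.1) holds with $r=1/m$ and

$$(3.1)\qquad \|x-\bar x\|\le m\,d_{F_K}(x-\bar x)\quad\text{for all }x\in S\cap B(\bar x,1/m).$$

Since the balls are open, both conditions pass to the limit in $\bar x$. Hence $A(K,m)$ is closed.

LEMMA 3.3. *Let $Z_0\subset Z$ be separable subspaces of $X$. There is a countable family $\mathcal K$ of polytopes, with $F_K\subset Z_0$ for all $K\in\mathcal K$, having the following property. If $S$ has at $x$ a transversal set $K'\subset Z$ with $K'-K'\subset Z_0$, then $x\in A(K,m)$ for some $K\in\mathcal K$ and some $m$.*

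*Proof.* Let $\mathcal K$ consist of the sets

$$(3.2)\qquad v+\operatorname{co}\{0,\pm e_1,\dots,\pm e_n\},\qquad n\ge0,$$

where $v$ ranges over a countable dense subset of $Z$ and the $e_i$ over a countable dense subset of $Z_0$.

By (2.4) we may suppose that $K'$ is a polytope. Then $K'-K'$ is a neighborhood of $0$ in $F_{K'}$, so $T_B(S;x)\cap F_{K'}=\{0\}$. The set $K'$ is contained in a set of the form (3.2), with $v\in K'$ and with $e_1,\dots,e_n$ a basis of $F_{K'}$.

Small perturbations of $v$ and of the $e_i$ preserve the directionally Lipschitzian property, by (2.4). They also keep the compact set $\{\sum\lambda_ie_i:\sum|\lambda_i|=1\}$ disjoint from the closed cone $T_B(S;x)$. Hence there exists $K\in\mathcal K$ such that $S$ is $K$ directionally Lipschitzian at $x$ and $T_B(S;x)\cap F_K=\{0\}$.

If (3.1) failed at $x$ for arbitrarily large $m$, there would be nonzero vectors $h_j\to0$ with $x+h_j\in S$ and $d_{F_K}(h_j/\|h_j\|)\to0$. As $F_K$ is finite dimensional, a subsequence of $h_j/\|h_j\|$ would converge to a unit vector of $T_B(S;x)\cap F_K$. Thus $x\in A(K,m)$ for large $m$. $\square$

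THEOREM 3.4. *Let $V$ be relatively open in $S$, and let $Z$ be a separable subspace of $X$. Assume that $S$ has a transversal set contained in $Z$ at each point of $V$. Then $S$ is a Lipschitzian manifold of finite codimension near each point of a dense open subset of $V$.*

*Proof.* Only density needs a proof. By Lemma 3.3 with $Z_0=Z$ and Baire's theorem, every nonempty open subset of $V$ contains a nonempty open set $V'$ which lies in one of the sets $A(K,m)$. We may assume $\operatorname{diam}V'<1/m$.

Let $Y$ be a closed complement of $F_K$, and let $P$ be the projection onto $Y$ along $F_K$. By (3.1), $\|x-x'\|\le m\|Px-Px'\|$ on $V'$. So $V'$ is the graph of a Lipschitzian mapping from $P(V')$ into $F_K$.

The set $P(K)$ is a singleton $\{v\}$. For $x\in V'$ and small $t>0$, (2.1) shows that $P(V')$ contains the open ball $\Omega:=Px+t(v+m^{-1}B_Y)$. Then $V'\cap P^{-1}(\Omega)$ is relatively open in $S$ and is a Lipschitzian graph over $\Omega$. $\square$

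The next theorem concerns every point of $S$. For it we apply Baire's theorem to a limit of reachable sets.

THEOREM 3.5. *Let $U$ be a neighborhood of $\bar x\in S$, and let $Z$ be a separable subspace of $X$. Assume that $S$ has a transversal set contained in $Z$ at each point of $S\cap U$. Then, for every sequence $x_n\to\bar x$ in $S$, there exist a subsequence $(x_{n_j})$ and a path $\gamma:[0,1]\to S$ such that*

$$(3.3)\qquad \gamma(0)=\bar x\quad\text{and}\quad\gamma(2^{-j})=x_{n_j}\ \text{ for all }j\ge0.$$

*If $S$ is tangentially regular, $\gamma$ can be taken of class $C^1$.*

*Proof.* Let $\varrho(x,x')$ be the infimum of the lengths of the paths joining $x$ to $x'$ in $S$. In the regular case, admit only $C^1$ paths.

(1) We show that $(x_n)$ has a $\varrho$-Cauchy subsequence. Otherwise, after passing to a subsequence, there exists $\eta>0$ such that $B(\bar x,\eta)\subset U$ and

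$$(3.4)\qquad \varrho(x_n,x_{n'})\ge2\eta\quad\text{whenever }n\ne n'.$$

Let $E$ be the set of pairs $(x,s)\in S\times\mathbb R$ for which there exist increasing indices $n_j$ and points $u_j\in S$ with

$$(3.5)\qquad u_j\to x\quad\text{and}\quad\limsup_j\varrho(x_{n_j},u_j)\le s.$$

A diagonal argument shows that $E$ is closed. It contains $(\bar x,0)$, and $\|x-\bar x\|\le s$ on $E$. By Lemma 3.3, the nonempty Baire space $\{(x,s)\in E:s<\eta\}$ is covered by countably many closed sets $A(K,m)\times\mathbb R$. Hence there are $K$, $m$, a point $(x,s)\in E$ with $s<\eta$, and a neighborhood $W$ of $(x,s)$ such that

$$(3.6)\qquad E\cap W\subset A(K,m)\times\mathbb R.$$

In particular, Lemma 2.2 applies around $x$ with $r=1/m$. With $\mu$ as in that lemma, fix an admissible $\tau$ so small that

$$s+\mu\tau<\eta\quad\text{and}\quad(x+\tau K)\times\{s+\mu\tau\}\subset W.$$

Take $n_j$ and $u_j$ as in (3.5), and put $b_j:=(x-u_j)/\tau$, so that $b_j\to0$. For large $j$, the lemma gives a point

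$$u_j'\in S\cap\big(u_j+\tau(b_j+K)\big)=S\cap(x+\tau K)\quad\text{with}\quad\varrho(u_j,u_j')\le\mu\tau.$$

Along a subsequence, $u_j'$ converges to some $u'\in x+\tau K$. Then $(u',s+\mu\tau)\in E\cap W$, and so $u'\in A(K,m)$ by (3.6).

Since $u_j'-u'\in F_K$, inequality (3.1) at $u'$ forces $u_j'=u'$ for all large $j$. Consequently $\varrho(x_{n_j},u')<\eta$ for all large $j$, which contradicts (3.4).

(2) Choose a subsequence with $\varrho(x_{n_j},x_{n_{j+1}})<4^{-j}$. By (R), we can join $x_{n_{j+1}}$ to $x_{n_j}$ on $[2^{-j-1},2^{-j}]$ with speed at most $4\cdot2^{-j}$. Together with $\gamma(0):=\bar x$, these pieces form a path satisfying (3.3). In the regular case the derivatives vanish at the junctions and tend to $0$ at the origin, so $\gamma$ is of class $C^1$. $\square$

REMARK 3.6. The separable subspace cannot be omitted from Theorem 3.5. Let $I$ be uncountable, give $X:=\ell_1(I)\times\mathbb R$ the sum norm, and put

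$$S:=\{(y,\|y\|+c):y\in\ell_1(I),\ c\in\{0,1,1/2,1/3,\dots\}\}.$$

This set is not locally connected. Given $x=(y,\|y\|+c)\in S$, choose $i$ with $y_i=0$, and let $K:=\{(\lambda e_i,1):|\lambda|\le2\}$. The intermediate value theorem, applied in $\lambda$, gives (2.1) with $r=1/2$. Near $x$, the set $S$ lies in the epigraph of $\|\cdot\|+c$, so $(\lambda e_i,0)\notin T_B(S;x)$ for $\lambda\neq0$. Thus $K$ is transversal at $x$.

**4. The tangentially regular case.** We now produce transversal sets from tangent cones. Under regularity they can be found locally in one finite dimensional subspace, so that no assumption on $X$ is needed.

PROPOSITION 4.1. *Let $S$ be $K_0$ directionally Lipschitzian at $x$, where $K_0$ is a polytope contained in a finite dimensional subspace $Z$. Put $T:=T_C(S;x)$ and $L:=\operatorname{cl}(T-T)$, and assume that $T_B(S;x)\subset L$. Then $X=L+Z$. For every subspace $F\subset Z$ with $X=L\oplus F$, there is a polytope $K$, transversal at $x$, with $K-K\subset F$. If $S$ is tangentially regular at $x$, one can take $K\subset Z$.*

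*Proof.* Let $r$ be given by (2.1) for $K_0=\operatorname{co}\{k_1,\dots,k_p\}$. Inclusion (2.2) gives $X=T_B(S;x)+Z$, and hence $X=L+Z$.

Write $k_i=l_i+f_i$ with $l_i\in L$ and $f_i\in F$. Choose $a_i,c_i\in T$ such that $\|l_i-a_i+c_i\|<r/4$. Take any $w_0\in T$ and define

$$v:=w_0+\sum_{j=1}^pa_j,\qquad w_i:=v-a_i+c_i,\qquad K:=v+\operatorname{co}\{f_1,\dots,f_p\}.$$

Then $w_i\in T$, because $T$ is a convex cone, and $\|k_i+w_i-(v+f_i)\|<r/4$.

Let $x'\in S$ be near $x$, let $t>0$ be small, and let $b\in rB_X$. By (2.1), there is a convex combination $\sum\lambda_ik_i$ for which

$$x'':=x'+t\Big(b+\sum\lambda_ik_i\Big)\in S.$$

Clarke tangency is uniform on the compact set $\operatorname{co}\{w_1,\dots,w_p\}$. Hence $d_S(x''+t\sum\lambda_iw_i)<rt/4$ once $\|x'-x\|$ and $t$ are small enough, independently of $b$. It follows that

$$d_S\Big(x'+t\Big(b+v+\sum\lambda_if_i\Big)\Big)<rt/2.$$

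By Lemma 2.1, $S$ is $K$ directionally Lipschitzian at $x$. As $K-K\subset F$ and $F\cap L=\{0\}$, the set $K$ is transversal.

If $S$ is tangentially regular at $x$, then $X=T+Z$. We can therefore choose $w_0\in T$ so that $v\in Z$, which gives $K\subset Z$. $\square$

THEOREM 4.2. *Let $S$ be a closed subset of a Banach space, tangentially regular and compactly epi-Lipschitzian at each of its points. Then the following hold:*

- (a) *Every sequence $x_n\to\bar x$ in $S$ has a subsequence satisfying (3.3) for some $C^1$ path $\gamma$ in $S$.*
- (b) *For all $\bar x\in S$ and $\varepsilon>0$, every point of $S$ close enough to $\bar x$ is joined to $\bar x$ by a $C^1$ path in $S$ of length less than $\varepsilon$. In particular, $S$ is locally connected, and any two points of a connected component are joined by a $C^1$ path in $S$.*
- (c) *$S$ is a smooth manifold of finite codimension near each point of a dense open subset of $S$.*

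*Proof.* By (2.4), each point of $S$ has a neighborhood in $S$ on which $S$ is $K_0$ directionally Lipschitzian for a single polytope $K_0$. By Proposition 4.1, $S$ has a transversal set contained in $\operatorname{span}K_0$ at every point of that neighborhood. So Theorems 3.4 and 3.5 apply, and (a) follows.

If the first assertion of (b) failed along a sequence $x_n\to\bar x$, the restrictions of the path in (a) to $[0,2^{-j}]$ would give a contradiction. Thus the classes of points that can be joined by $C^1$ paths are relatively open. The rest of (b) follows.

For (c), it remains to check (2.3) for a graph provided by Theorem 3.4. Let $y\in\Omega$ and $h\in Y$. The difference quotients of $g$ are bounded in the finite dimensional space $F$, so $h+z\in T_B(S;y+g(y))$ for some $z\in F$. By regularity this vector is Clarke tangent. Hence, given $y_n\to y$ and $t_n\to0^+$, there are $h_n\to h$ and $z_n\to z$ with $g(y_n+t_nh_n)=g(y_n)+t_nz_n$ for large $n$. Since $g$ is Lipschitzian, the limit in (2.3) exists and equals $z$. $\square$

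The following corollary is the announced counterpart of the characterization in [4] (see also [7, Corollary 5.8]).

COROLLARY 4.3. *A closed tangentially regular set $S$ is compactly epi-Lipschitzian at the points of a dense subset of $S$ if and only if it is a smooth manifold of finite codimension near the points of a dense subset of $S$.*

*Proof.* The points where $S$ is compactly epi-Lipschitzian form a relatively open set, and the proof of Theorem 4.2(c) is local. The converse is contained in Remark 3.2. $\square$

COROLLARY 4.4. *Let $S\subset\mathbb R^d$ be nonempty, closed, and tangentially regular. Then every bounded set meets only finitely many components of $S$. The topological and Hausdorff dimensions of $S$ both equal*

$$n:=\max_{x\in S}\dim\operatorname{span}T_B(S;x).$$

*Proof.* Condition (2.1) holds with $K$ the closed unit ball, so Theorem 4.2 applies. The components are relatively open, and compactness gives the first assertion.

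Let $n'\le n$ be the largest dimension of the manifolds in Theorem 4.2(c). Suppose that $S$ is $K$ directionally Lipschitzian at some point, for a polytope $K$. At a nearby manifold point $x'$, the cone $T_B(S;x')$ is a subspace, and (2.2) gives $T_B(S;x')+F_K=\mathbb R^d$. Thus $d-\dim F_K\le n'$. Applied to the polytopes of Proposition 4.1, this yields $n\le n'$.

By Lemma 3.3, $S$ is a countable union of nonempty sets $A(K,m)$. By (3.1), each of them is locally bi-Lipschitz equivalent to a subset of $\mathbb R^d/F_K$. Hence the Hausdorff dimension of $S$ is at most $n'$. The topological dimension is at least $n'$, and it never exceeds the Hausdorff dimension. $\square$

REMARK 4.5. The following examples delimit Theorem 4.2.

- The compact set $\{0\}\cup\{e_n/n:n\ge1\}\subset\ell_2$ is tangentially regular, since all its tangent cones are $\{0\}$, but it violates (a) and (b). The Hilbert cube in $\ell_2$ is convex and violates (c). So the compactly epi-Lipschitzian property cannot be dropped or replaced by compactness.
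- The set $\{0\}\cup\{1/n:n\ge1\}\subset\mathbb R$ fails to be regular at a single point, and it violates (a) and (b).
- Let $h\ge0$ be a $C^\infty$ function on $\mathbb R$ vanishing exactly on a Cantor set $C$ of positive measure. The union of the graphs of $h$ and $0$ is tangentially regular. At the points of $C\times\{0\}$ it is neither a manifold nor locally simply connected.

**5. Tangentially regular functions.** A lsc function $f:X\to\mathbb R\cup\{+\infty\}$ is *tangentially regular*, or *compactly epi-Lipschitzian*, at $x\in\operatorname{dom}f$ if $\operatorname{epi}f$ has that property at $(x,f(x))$. Nothing is required at the other points of the epigraph, so Theorem 4.2 does not apply directly. The next result is a nonconvex form of the local Lipschitz continuity of a convex function on the relative interior of its domain.

THEOREM 5.1. *Let $f$ be a proper lsc function, tangentially regular and compactly epi-Lipschitzian at each point of $\operatorname{dom}f$. Then every point $(x,f(x))$ of a dense open subset of the graph of $f$ has the following property. There exist an open neighborhood $U$ of $x$ and $\alpha>f(x)$ such that*

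$$M:=\{x'\in U:f(x')<\alpha\}$$

*is a smooth manifold of finite codimension and $f$ is Lipschitzian on $M$.*

*Proof.* The property is clearly open, so we prove density. Give $X\times\mathbb R$ the sum norm and put $S:=\operatorname{epi}f$. The graph

$$G=S\setminus\bigcup_{j\ge1}\big(S+(0,1/j)\big)$$

is a $G_\delta$ set, hence a Baire space. Let $V$ be a nonempty open subset of $G$.

(1) After shrinking $V$, there is a finite dimensional subspace $Z\subset X$ such that $S$ is directionally Lipschitzian on $V$ for a single polytope in $Z\times\mathbb R$. The vector $(0,1)$ belongs to every Clarke tangent cone of $S$. Hence, in Proposition 4.1, the complement of $L$ can be chosen in $Z\times\{0\}$.

By Lemma 3.3 and Baire's theorem, we may shrink $V$ again so that $V\subset A(K,m)$, where $F_K=F\times\{0\}$. Write $X=Y\oplus F$ with $Y$ closed, and let $P$ be the projection onto $Y$. Then $K\subset(v+F)\times\{\beta\}$ for some $v\in Y$ and $\beta\in\mathbb R$.

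Fix $(x_0,f(x_0))\in V$. By lower semicontinuity, there are $\alpha>f(x_0)$ and an open neighborhood $U_0$ of $x_0$, of diameter less than $1/m$, such that $(x,f(x))\in V$ for all $x$ in

$$D:=\{x\in U_0:f(x)<\alpha\}.$$

If $x,x'\in D$ and $f(x')\le f(x)$, then $(x',f(x))\in S$. Inequality (3.1) at $(x,f(x))$ gives $\|x'-x\|\le m\|Px'-Px\|$. So $D$ is the graph of a Lipschitzian mapping $g:P(D)\to F$.

(2) Put $\mu:=1/m+\max_{k\in K}\|k\|$. By (2.1), for $x\in D$, $h\in m^{-1}B_Y$, and $t\in\,]0,1/m[$, there exists $x'$ with

$$Px'=Px+t(v+h),\qquad f(x')\le f(x)+t\beta,\qquad\|x'-x\|\le\mu t.$$

Choose $t_0\in\,]0,1/m[$ such that $2t_0|\beta|<\alpha-f(x_0)$ and $B(x_0,3\mu t_0)\subset U_0$. Two successive steps from $x_0$, each with $t\le t_0$, then remain in $D$.

The first step shows that $P(D)$ contains $\Omega:=Px_0+t_0(v+m^{-1}B_Y)$. The second shows that the finite lsc function $\varphi(y):=f(y+g(y))$ satisfies

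$$(5.1)\qquad \varphi(y+t(v+h))\le\varphi(y)+t\beta$$

whenever $\|h\|<1/m$, $0<t\le t_0$, and both arguments lie in $\Omega$.

(3) By (5.1), the function $t\mapsto\varphi(y+tv)-t\beta$ is nonincreasing as long as $y+tv\in\Omega$. Hence there is a point $y_1\in\Omega$ at which both $\varphi$ and $g$ have finite two-sided derivatives along $v$. It follows that a vector $(-v+z,s)$, with $z\in F$ and $s\in\mathbb R$, is Bouligand tangent to $S$ at $(y_1+g(y_1),\varphi(y_1))$. By regularity it is Clarke tangent.

The points of $S$ near this point have their first component in $D$. Therefore, for $(y,\varphi(y))$ near $(y_1,\varphi(y_1))$ and small $t>0$, there exists $e\in Y$ with $\|e\|<1/(2m)$ and

$$\varphi(y+t(e-v))\le\varphi(y)+t(s+1).$$

Combining this with (5.1), we get for such $y$ and $t$

$$\varphi(y+th)\le\varphi(y)+t(s+1+\beta)\quad\text{whenever }\|h\|<1/(2m).$$

Taking $y=y_1$ shows that the lsc function $\varphi$ is continuous at $y_1$. The inequality therefore holds for all $y$ near $y_1$, and $\varphi$ is Lipschitzian on an open ball $\Omega_1\subset\Omega$ around $y_1$.

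(4) Put $U:=U_0\cap P^{-1}(\Omega_1)$. Then $M$ is the graph of $g$ over $\Omega_1$, and $f$ is Lipschitzian on $M$. For $y\in\Omega_1$ and $h\in Y$, the difference quotients of $g$ and $\varphi$ are bounded. So some vector $(h+z,s)$, with $z\in F$, is Bouligand tangent, and hence Clarke tangent, to $S$ at $(y+g(y),\varphi(y))$. This gives (2.3) exactly as in the proof of Theorem 4.2(c). $\square$

**6. Images of regular sets and optimal value functions.** In this section all spaces are Euclidean, with norm $|\cdot|$. Tangential regularity is lost under projection, whereas curve selection is preserved. We show that curve selection characterizes the images.

The construction uses a tree of nets, as in the parametrization theorems of Hajłasz and Tyson [10]. It also uses a snowflake curve to make a mapping flat, an idea going back to Whitney [17]. Recall that the usual parametrization $\kappa:[0,1]\to\mathbb R^2$ of the von Koch curve is continuous and satisfies

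$$|\kappa(s)-\kappa(s')|\ge c\,|s-s'|^{\log3/\log4}$$

for some $c>0$ (see, for example, [1]).

THEOREM 6.1. *For a nonempty compact set $A\subset\mathbb R^d$, the following are equivalent:*

- (a) *$A=\psi(S)$ for some compact tangentially regular set $S\subset\mathbb R^N$ and some $C^1$ mapping $\psi:\mathbb R^N\to\mathbb R^d$.*
- (b) *Every sequence in $A$ has a subsequence lying on a $C^1$ path in $A$.*
- (c) *For every $\varepsilon>0$ there exists $\delta>0$ such that any two points of $A$ at distance less than $\delta$ are joined by a $C^1$ path in $A$ of length less than $\varepsilon$.*
- (d) *$A$ is the projection onto $\mathbb R^d$ of a compact tangentially regular subset of $\mathbb R^d\times\mathbb R^{2d+2}$.*

*Proof.* The implication (d) $\Rightarrow$ (a) is trivial, and (a) $\Rightarrow$ (b) follows from Theorem 4.2(a) and the compactness of $S$.

(b) $\Rightarrow$ (c). Let $a_n,a_n'\in A$ with $|a_n-a_n'|\to0$. Along a subsequence, $a_n=\gamma(s_n)$ and $a_n'=\tilde\gamma(s_n')$ for two $C^1$ paths in $A$, with $s_n\to s$ and $s_n'\to s'$. Then $\gamma(s)=\tilde\gamma(s')$. By (R), $a_n$ and $a_n'$ are joined through this point by $C^1$ paths whose lengths tend to $0$. This proves (c).

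(c) $\Rightarrow$ (d). After an affine change of variables, $A\subset[0,1]^d$. The letter $C$ will denote various constants. Put $J(a):=(\kappa(a^1),\dots,\kappa(a^d))\in\mathbb R^{2d}$, where $a^i$ are the coordinates of $a$. Since $\log3/\log4<4/5$,

$$(6.1)\qquad |a-a'|\le C\,|J(a)-J(a')|^{5/4}\quad\text{for all }a,a'\in A.$$

(1) *A compact family of curves.* By (c) and the uniform continuity of $J$, there are finite sets $N_0\subset N_1\subset\cdots\subset A$, with dense union, and mappings $\pi_k:N_{k+1}\to N_k$ fixing $N_k$, with the following property. Each $a\in N_{k+1}$ is joined to $\pi_ka$ by a $C^1$ path in $A$ of length less than $4^{-k}$, and $|J(a)-J(\pi_ka)|\le4^{-k}$. Fix one such path for each $k$ and $a$.

Ordering the sets $N_k$ successively, choose injective mappings $\zeta_k:N_k\to[0,4^{-k}]$ such that

$$(6.2)\qquad \zeta_{k+1}(a)<\zeta_{k+1}(a')\ \Longrightarrow\ \zeta_k(\pi_ka)\le\zeta_k(\pi_ka').$$

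A *branch* is a sequence $\omega=(a_k)$ with $a_k\in N_k$ and $\pi_ka_{k+1}=a_k$. The branches form a compact subset of $\prod_kN_k$, and each point of each $N_k$ occurs in some branch. Each branch converges to a point $a_\omega\in A$.

Let $t_k:=2^{-k}$. To a branch $\omega$ we associate a curve $p_\omega=(x_\omega,y_\omega,z_\omega)$ in $\mathbb R^d\times\mathbb R^{2d}\times\mathbb R$ with

$$p_\omega(t_k)=(a_k,J(a_k),\zeta_k(a_k)),\qquad p_\omega(0)=(a_\omega,J(a_\omega),0).$$

On $[t_{k+1},t_k]$, the component $x_\omega$ follows the fixed path from $a_{k+1}$ to $a_k$, in a fixed parametrization given by (R). The components $y_\omega$ and $z_\omega$ are convex combinations of their values at the two ends, with weight $\chi((t-t_{k+1})/t_{k+1})$ on the value at $t_k$.

The derivative $\dot p_\omega$ vanishes at each $t_k$ and has norm at most $C4^{-k}/t_{k+1}$ on $[t_{k+1},t_k]$. Hence $p_\omega$ is of class $C^1$ on $[0,1]$, and

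$$(6.3)\qquad |\dot p_\omega(t)|\le Ct,\qquad|p_\omega(t)-p_\omega(0)|\le Ct^2.$$

Two branches that agree up to the index $k$ give the same curve on $[t_k,1]$. By (6.3), the mapping $\omega\mapsto p_\omega$ is therefore continuous for the $C^1$ norm. Moreover,

$$(6.4)\qquad t>0,\ z_\omega(t)=z_{\omega'}(t)\ \Longrightarrow\ p_\omega(t)=p_{\omega'}(t),\ \dot p_\omega(t)=\dot p_{\omega'}(t).$$

For $t=1$ this follows from the injectivity of $\zeta_0$. For $t\in[t_{k+1},t_k[$, the value at $t_{k+1}$ has positive weight. So (6.2) forces the two branches to have the same term of index $k+1$, and the curves agree on $[t_{k+1},t_k]$.

(2) *The set $S$.* Consider the compact convex set

$$Q:=\{(u,t)\in\mathbb R^{2d}\times[0,1]:|u|\le t^{9/10}\},$$

whose tangent cone at the origin is $\mathbb R^{2d}\times[0,+\infty[$. Define

$$\Phi_\omega(u,t):=\big(x_\omega(t),\,y_\omega(t)+u,\,z_\omega(t),\,t\big),\qquad S:=\bigcup_\omega\Phi_\omega(Q).$$

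The set $S$ is compact. Its projection onto $\mathbb R^d$ lies in $A$ and contains every $N_k$, so it equals $A$.

Let $q=\Phi_\omega(e)$ with $e=(u,t)\in Q$. Both $e$ and the derivative $D\Phi_\omega(e)$ depend only on $q$. This follows from (6.4) if $t>0$, and from $u=0$ and $\dot p_\omega(0)=0$ if $t=0$. We may thus put

$$T(q):=D\Phi_\omega(e)\,T_B(Q;e).$$

To finish, we show that $T_B(S;q)\subset T(q)\subset T_C(S;q)$.

(3) *The inclusion $T(q)\subset T_C(S;q)$.* Let $h\in T_B(Q;e)$, let $q_n=\Phi_{\omega_n}(e_n)\to q$, and let $s_n\to0^+$. It suffices to argue along a subsequence, so we may assume that $\omega_n\to\omega'$ and $e_n\to e'$. Then $\Phi_{\omega'}(e')=q$, and hence $e'=e$.

Since $Q$ is convex, there are $h_n\to h$ with $e_n+s_nh_n\in Q$. The $C^1$ convergence of $p_{\omega_n}$ gives

$$s_n^{-1}\big[\Phi_{\omega_n}(e_n+s_nh_n)-q_n\big]\to D\Phi_{\omega'}(e)h=D\Phi_\omega(e)h,$$

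as required.

(4) *The inclusion $T_B(S;q)\subset T(q)$.* Suppose first that $t>0$, and take $k$ with $t_k<t$. Near $q$, the set $S$ is the union of the compact sets $\Phi_{\omega'}(\{(u',t')\in Q:t'\ge t_k\})$, of which there are only finitely many. A vector of $T_B(S;q)$ is tangent to one of those containing $q$. Each $\Phi_{\omega'}$ is of class $C^1$ and has a Lipschitzian inverse, so this vector belongs to $T(q)$.

Now let $t=0$. Then $q=(a,J(a),0,0)$ for some $a\in A$, and

$$T(q)=\{0\}\times\mathbb R^{2d}\times\{0\}\times[0,+\infty[.$$

Take $q'=(x',y',z',t')=\Phi_{\omega'}(u',t')\in S$ with $\delta:=|q'-q|\le1$. Since $t'\le\delta$, (6.3) gives

$$|J(a_{\omega'})-J(a)|\le|J(a_{\omega'})-y_{\omega'}(t')|+|u'|+|y'-J(a)|\le C\delta^{9/10}.$$

By (6.1) and (6.3),

$$|x'-a|\le C\delta^2+|a_{\omega'}-a|\le C\delta^{9/8},\qquad|z'|\le C\delta^2.$$

Thus every vector of $T_B(S;q)$ has zero first and third components and a nonnegative last component. It therefore belongs to $T(q)$. $\square$

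For example, the Sierpiński carpet satisfies (c), as one sees by following the sides of its construction squares. It is thus a projection of a compact Clarke regular set. On the other hand, the von Koch curve contains no nonconstant $C^1$ path, and neither does the graph of a Lipschitzian convex function on $[0,1]$ with a dense set of kinks. These two sets are not such projections, however many variables are added.

The theorem also describes the optimal value functions

$$(6.5)\qquad f(x):=\inf\{s:(x,s,u)\in S\text{ for some }u\},$$

where $S\subset\mathbb R^d\times\mathbb R\times\mathbb R^N$ is nonempty, compact, and tangentially regular.

COROLLARY 6.2. *A proper function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ has the form (6.5) if and only if there exists $\alpha\in\mathbb R$ such that $f\le\alpha$ on $\operatorname{dom}f$ and the set*

$$E_\alpha:=\{(x,s):f(x)\le s\le\alpha\}$$

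*is compact and satisfies condition (b) of Theorem 6.1.*

*Proof.* If $E_\alpha$ has these properties, Theorem 6.1(d) applied to $E_\alpha$ provides $S$. Conversely, let $\alpha$ be the maximum of $s$ on $S$. The product $S\times[0,1]$ is compact and tangentially regular. Its image under $(x,s,u,\lambda)\mapsto(x,s+\lambda(\alpha-s))$ is $E_\alpha$, and Theorem 6.1 applies. $\square$

**7. Conclusions.** The $K$ directionally Lipschitzian property has geometric consequences once $K-K$ avoids the nonzero Bouligand tangent vectors. Such a set $K$ exists at every point of a closed set which is everywhere tangentially regular and compactly epi-Lipschitzian. In any Banach space, these sets therefore have the $C^1$ curve selection property and are smooth manifolds of finite codimension near the points of a dense open subset. For compact sets in Euclidean spaces, curve selection characterizes the linear images of compact regular sets.

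The results are qualitative. The selected paths may have zero velocity, we give no rate for their lengths, and the points where the set is not a manifold may have positive measure in it. The converse has been proved only for compact sets in finite dimensions.
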